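\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\begin{document}
\title{A directed Bobkov inequality via dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Bobkov's inequality on the discrete cube keeps its sharp constant if the gradient records only violations of monotonicity and the mean is replaced by the isotonic regression. The result holds on any product of finite chains, for any probability measure satisfying the negative lattice condition, and its only optimizers are the increasing functions. A variant strengthens the directed isoperimetric inequality of Khot, Minzer and Safra to a bound by the Gaussian profile, with the optimal constant. Another variant characterizes the negative lattice condition among measures of full support on the cube.
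\end{abstract}
\maketitle

\section{The directed Bobkov inequality}

Let $\Phi$ be the standard Gaussian distribution function, and let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Bobkov~\cite{Bob} proved that every $f:\{0,1\}^n\to[0,1]$ satisfies
\begin{align}\label{bob}
I(\E f)\le \E\sqrt{I^2(f(x))+\tfrac14\textstyle\sum_{i}\big(f(x)-f(x^i)\big)^2},
\end{align}
where $x$ is uniformly distributed and $x^i$ is $x$ with its $i$-th coordinate flipped. The central limit theorem turns \eqref{bob} into the functional form of the Gaussian isoperimetric inequality. That form has since been derived from semigroups~\cite{BL}, from martingales~\cite{BM} and, by Barthe and Ivanisvili~\cite{BI}, from optimal control. For indicator functions, \eqref{bob} is a version of Talagrand's inequality~\cite{Tal}. Gradients which charge only one end of each edge were treated by Bobkov and G\"otze~\cite{BG}.

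A \emph{directed} isoperimetric inequality counts only the edges along which $f$ decreases, and it compares $f$ with increasing functions instead of constants. Such inequalities come from monotonicity testing~\cite{GGLRS,CS}. The central one is due to Khot, Minzer and Safra~\cite{KMS}, up to a logarithmic loss removed in~\cite{PRW}. Let $f$ be Boolean, and let $\varepsilon(f)$ be its $L^1$ distance to the increasing Boolean functions. Assign each decreasing edge to one of its ends, and let $h(x)$ count the edges assigned to $x$. Then $\E\sqrt h\ge c\,\varepsilon(f)$ for a universal $c>0$. On the grid $\{1,\dots,k\}^n$, Black, Chakrabarty and Seshadhri~\cite{BCS} proved the analogous bound with $c/\log k$ in place of $c$. Directed Poincar\'e inequalities for real functions were obtained in~\cite{FP1,FP2,FF}. These results concern product measures, and the profile $I$ does not appear in them.

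Here we prove the directed version of \eqref{bob} itself, for a class of measures much larger than products. Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a product of finite chains (totally ordered sets), with the coordinatewise order. A probability measure $\mu$ on $\Omega$ satisfies the \emph{negative lattice condition}~\cite{Pem} if
\begin{align}\label{nlc}
\mu(x\wedge y)\,\mu(x\vee y)\le\mu(x)\,\mu(y)\quad\text{for all }x,y\in\Omega.
\end{align}
Examples are product measures, the hard-core model on any graph at any fugacity, and the antiferromagnetic Ising model on any graph at any temperature.

From now on $\E$ is the expectation for $\mu$. Functions are defined on $S=\{\mu>0\}$, and ``increasing'' means non-decreasing for the order induced on $S$. The \emph{isotonic regression} $\bar f$ of $f$ is the increasing function closest to $f$ in $L^2(\mu)$. An \emph{$i$-violation} is a pair $x<y$ in $S$ which differ only in the $i$-th coordinate and satisfy $f(x)>f(y)$; its \emph{size} is $f(x)-f(y)$. Let $\Delta_if(x)$ be the largest size of an $i$-violation containing $x$, or $0$ if there is none.

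\begin{theorem}\label{main}
If $\mu$ satisfies \eqref{nlc}, then every $f:S\to[0,1]$ satisfies
\begin{align}\label{dirbob}
\E\, I(\bar f)\le\E\sqrt{I^2(f)+\tfrac14\textstyle\sum_i(\Delta_if)^2}.
\end{align}
Equality holds if and only if $f$ is increasing. The constant $\frac14$ cannot be lowered, even for the uniform measure on $\{0,1\}$.
\end{theorem}

Theorem~\ref{main} contains \eqref{bob}, as we show in Section~\ref{remarks}. On the other hand, \eqref{nlc} does not imply \eqref{bob} with any universal constant in place of $\frac14$. For instance, the hard-core model on a complete bipartite graph lives on two cubes glued at a single point.

In the second theorem each violation may be shared arbitrarily between its two ends. Let $L_i(x)$ be the set of points of $\Omega$ which agree with $x$ outside the $i$-th coordinate, and put $s_i(x)=\mu(x)/\mu(L_i(x))$.

\begin{theorem}\label{robust}
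Let $\mu$ satisfy \eqref{nlc} and let $f:S\to[0,1]$. Let $g_1,\dots,g_n\ge0$ be functions such that $f(x)-f(y)\le g_i(x)+g_i(y)$ for every $i$-violation $x<y$. Then
\begin{align}\label{robbob}
\E\, I(\bar f)\le\E\sqrt{I^2(f)+2\textstyle\sum_i g_i^2\log(1/s_i)}.
\end{align}
\end{theorem}

\begin{corollary}\label{boolean}
Let $\mu$ be uniform on $\{1,\dots,k\}^n$, $k\ge2$, and let $f$ take values in $\{0,1\}$. Assign each violation to one of its ends. Let $H(x)$ be the number of $i$ such that $x$ belongs to an $i$-violation, and let $h(x)$ be the number of $i$ such that an $i$-violation is assigned to $x$. Then
\[
\E\sqrt H\ge2\,\E I(\bar f)\ge\sqrt{8/\pi}\;\varepsilon(f),\qquad
\E\sqrt h\ge\frac{\E I(\bar f)}{\sqrt{2\log k}}\ge\frac{\varepsilon(f)}{\sqrt{\pi\log k}}.
\]
For each $k$, the factor $1/\sqrt{2\log k}$ is the largest one for which the bound of $\E\sqrt h$ by $\E I(\bar f)$ holds for all $n$.
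\end{corollary}

Since $I(m)\sim m\sqrt{2\log(1/m)}$ as $m\to0$, the case $k=2$ adds Talagrand's logarithmic factor to the theorem of Khot, Minzer and Safra. For general $k$, the loss $\log k$ of~\cite{BCS} becomes $\sqrt{\log k}$ for $h$ and disappears for $H$. We do not claim that the factors in front of $\varepsilon(f)$ are optimal.

A third form of the inequality singles out condition \eqref{nlc}. It coincides with \eqref{dirbob} for the uniform measure on the cube.

\begin{theorem}\label{char}
If $\Omega=\{0,1\}^n$ and $\mu$ satisfies \eqref{nlc}, then every $f:S\to[0,1]$ satisfies
\begin{align}\label{heat}
\E\, I(\bar f)\le\E\sqrt{I^2(f)+\tfrac13\textstyle\sum_i(1-s_i^2)(\Delta_if)^2}.
\end{align}
Conversely, a probability measure of full support on $\{0,1\}^n$ which satisfies \eqref{heat} for all $f$ must satisfy \eqref{nlc}.
\end{theorem}

The next section gives a direct and elementary proof. We vary the bias of one coordinate, and we show that the two sides of the inequality are a subsolution and a supersolution of the same ordinary differential equation. This is a deterministic counterpart of the Brownian argument by which Barthe and Maurey~\cite{BM} proved the two-point inequality for all Bernoulli measures. Tilting a measure until it concentrates is also the idea of Eldan's stochastic localization~\cite{Eld}, and our passage from chains to cubes follows the localization principle of Lov\'asz and Simonovits~\cite{LS}. The additional step is to cut the measure whenever an order constraint becomes tight, which keeps the covariance bound of Lemma~\ref{cov} available throughout. Section~\ref{remarks} explains where the formulas come from and derives some limiting forms.

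\section{The proof: a Bellman differential inequality}

A \emph{control} is a continuous function $c:[0,1]\to[0,\infty)$. Its \emph{cost} is
\begin{align}\label{cost}
Q_c(s)=2\int_s^1\frac{dr}{r^2}\int_0^rc^2(t)\,dt,\qquad 0<s\le1.
\end{align}
This function is non-increasing and vanishes at $s=1$. The following lemma should be compared with the identity $-II''=1$ on $(0,1)$.

\begin{lemma}\label{ode}
Let $R\ge0$. Put $\tau(s)=s\sqrt{R+Q_c(s)}$ and $\tau(0)=0$. Then $\tau$ is continuous on $[0,1]$. On $(0,1)$ it is concave and of class $C^2$, and $-\tau\tau''\ge c^2$, with strict inequality wherever $c>0$.
\end{lemma}

\begin{proof}
Write $Q=Q_c$. Continuity at $0$ follows from $Q(s)\le2(\max c^2)\log(1/s)$. If $c\equiv0$, then $\tau$ is linear. Otherwise $Q>0$ on $(0,1)$. We have $s^2Q'(s)=-2\int_0^sc^2$, and hence
\[
-\tau\tau''=-\frac{(s^2Q')'}{2}+\frac{s^2(Q')^2}{4(R+Q)}=c^2+\frac{s^2(Q')^2}{4(R+Q)}.
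\]
Finally, $c(s)>0$ implies $Q'(s)\ne0$.
\end{proof}

Fix $\mu$ satisfying \eqref{nlc} and $f:S\to[0,1]$. A \emph{weight} is a non-zero function $\nu:\Omega\to[0,\infty)$ which vanishes outside $S$ and satisfies \eqref{nlc}. An \emph{up-set} is a subset of $\Omega$ whose indicator is increasing. Condition \eqref{nlc} is stable under pointwise products. It holds for non-negative functions of one coordinate, and for the indicators of up-sets and of their complements. So multiplying a weight by any of these functions gives a weight or zero. Put
\[
Z(\nu)=\sum_x\nu(x),\qquad m(\nu)=\frac1{Z(\nu)}\sum_x\nu(x)f(x),\qquad Y(\nu)=Z(\nu)\,I(m(\nu)).
\]
We call $m(\nu)$ the \emph{mean} of $\nu$. We say that $\nu$ is \emph{balanced} if
\begin{align}\label{bal}
\sum_{x\in U}\nu(x)\big(f(x)-m(\nu)\big)\le0\quad\text{for every up-set }U.
\end{align}
By summing over superlevel sets, this is equivalent to $\sum\nu v\,(f-m(\nu))\le0$ for every $v$ which is increasing on the support of $\nu$. We say that $\nu$ is \emph{strictly balanced} if \eqref{bal} is strict whenever $U$ contains some, but not all, points of the support.

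Part (i) of the next lemma is the classical description of isotonic regression~\cite{RWD}.

\begin{lemma}\label{cut}
{\rm(i)} An increasing function $u$ equals $\bar f$ if and only if, for each value $m$ of $u$, the weight $\mu\one_{\{u=m\}}$ is balanced and has mean $m$.

{\rm(ii)} A balanced weight which is not strictly balanced is the sum of two balanced weights with equal means and disjoint supports.

{\rm(iii)} Let $\nu_t$, $\alpha\le t\le\beta$, be weights depending affinely on $t$. Suppose that their support is $K$ for $\alpha<t<\beta$ and is a proper subset of $K$ for $t=\alpha,\beta$. Suppose also that $\nu_{t_*}$ is strictly balanced for some $t_*\in(\alpha,\beta)$. Then there are $\alpha\le t_0<t_*<t_1\le\beta$ such that $\nu_t$ is strictly balanced for $t_0<t<t_1$, and each of $\nu_{t_0},\nu_{t_1}$ is a sum of one or two balanced weights with equal means, whose supports are disjoint proper subsets of $K$.
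\end{lemma}

\begin{proof}
(i) The set $L=\{u=m\}$ is the intersection of $S$ with a difference of two up-sets, so $\mu\one_L$ is a weight. For small $\delta>0$ and any up-set $U$, the functions $u\pm\delta\one_L$ and $u+\delta\one_{L\cap U}$ are increasing. If $u=\bar f$, differentiating the distance to $f$ at $\delta=0$ gives the stated conditions. Conversely, these conditions give $\E(f-u)(v-u)\le0$ for all increasing $v$, which characterizes the projection $\bar f$.

(ii) Suppose that \eqref{bal} is an equality for $U$, and that $\nu\one_U$ and $\nu\one_{U^c}$ are both non-zero. Then both have mean $m(\nu)$. Let $V$ be an up-set. Inequality \eqref{bal} for $V\cap U$ shows that the first weight is balanced. Inequality \eqref{bal} for $V\cup U$, minus the equality for $U$, shows that the second one is.

(iii) Strict balance is an open condition on $t\in(\alpha,\beta)$. Let $(t_0,t_1)$ be the largest open interval containing $t_*$ on which it holds. By continuity, $\nu_{t_0}$ and $\nu_{t_1}$ are balanced. If $t_j\in\{\alpha,\beta\}$, the support of $\nu_{t_j}$ is already a proper subset of $K$. Otherwise $\nu_{t_j}$ is not strictly balanced, and (ii) applies.
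\end{proof}

The next lemma is the only place where the lattice condition enters an estimate.

\begin{lemma}\label{cov}
Let $\Omega=\{0,1\}^n$, and let $\nu$ be a balanced weight with mean $m$. Then for every $i$,
\[
\sum_x\nu(x)\,x_i\,\big(m-f(x)\big)\le\sum_{x<y}\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}\big(f(x)-f(y)\big),
\]
where the last sum runs over the edges in direction $i$ with both ends in the support of $\nu$.
\end{lemma}

\begin{proof}
Write $x=(x',x_i)$. For $x$ in the support of $\nu$, put $\sigma(x)=\nu(x',1)/(\nu(x',0)+\nu(x',1))$. If $x\le z$ both lie in the support, then \eqref{nlc}, applied to $(x',1)$ and $(z',0)$, gives
\[
\nu(x',0)\,\nu(z',1)\le\nu(x',1)\,\nu(z',0).
\]
This means that $\sigma(z)\le\sigma(x)$. So $-\sigma$ is increasing, and balance gives $\sum\nu\sigma(f-m)\ge0$. Therefore
\[
\sum_x\nu(x)\,x_i\,(m-f(x))\le\sum_x\nu(x)\,(\sigma(x)-x_i)\,(f(x)-m).
\]
If $\nu(x^i)=0$, then $\sigma(x)=x_i$ and the term of $x$ vanishes. On an edge $x<y$ inside the support, the coefficients of $f(x)-m$ and $f(y)-m$ are $\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}$ and its negative.
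\end{proof}

Still on the cube, suppose that we are given controls $c_{i,x}$, for $1\le i\le n$ and $x\in S$, such that
\begin{align}\label{adm}
c_{i,x}(t)+c_{i,y}(1-t)\ge f(x)-f(y)\quad\text{for all $t\in[0,1]$ and all $i$-violations }x<y.
\end{align}
On the other edges inside $S$ this inequality holds automatically. Let $Q_{i,x}$ be the cost of $c_{i,x}$. For a weight $\nu$, put $s_i^\nu(x)=\nu(x)/\nu(L_i(x))$ and
\[
\Psi(\nu)=\sum_{x:\,\nu(x)>0}\nu(x)\sqrt{I^2(f(x))+\textstyle\sum_iQ_{i,x}\big(s_i^\nu(x)\big)}.
\]
Restricting $\nu$ to a set containing $x$ can only increase $s_i^\nu(x)$. Since costs are non-increasing,
\begin{align}\label{super}
\Psi(\nu_1+\dots+\nu_l)\ge\Psi(\nu_1)+\dots+\Psi(\nu_l)\quad\text{if the supports are disjoint.}
\end{align}

\begin{proposition}\label{key}
Let $\Omega=\{0,1\}^n$ and assume \eqref{adm}. Then $Y(\nu)\le\Psi(\nu)$ for every balanced weight $\nu$. The inequality is strict unless $f$ is constant on the support of $\nu$.
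\end{proposition}

\begin{proof}
We use induction on the size of the support $K$ of $\nu$. If $K$ is a single point, the two sides are equal. If $\nu$ is not strictly balanced, we cut it by Lemma~\ref{cut}(ii). The functional $Y$ is additive on weights with equal means, so the claim follows from \eqref{super} and the induction hypothesis. This includes strictness, because if $f$ is constant on both pieces, then it is constant on $K$.

Now let $\nu$ be strictly balanced, with $|K|\ge2$. Choose a coordinate $i$ which is not constant on $K$, and for $0\le p\le1$ put
\[
\nu_p(x)=2\big(p\,x_i+(1-p)(1-x_i)\big)\,\nu(x).
\]
Then $\nu_{1/2}=\nu$. We regard $Z,m,Y,\Psi$ as functions of $p$, and a dot denotes $d/dp$. Lemma~\ref{cut}(iii) gives $p_0<\frac12<p_1$ such that $\nu_p$ is strictly balanced on $(p_0,p_1)$. Together with \eqref{super} and the induction hypothesis, it also gives
\begin{align}\label{ends}
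\Psi(p_0)\ge Y(p_0),\qquad\Psi(p_1)\ge Y(p_1).
\end{align}
We compare the second derivatives on $(p_0,p_1)$, using the following elementary fact. If $z>0$ and $zu$ are affine functions of $p$, and $T=z\,\tau(u)$, then
\begin{align}\label{persp}
\ddot T=z\,\dot u^2\,\tau''(u),\qquad\text{so that}\qquad -T\ddot T=(z\dot u)^2\,(-\tau\tau'')(u).
\end{align}

We start with $Y$. Since $\dot\nu_p(x)=\nu_p(x)\frac{x_i-p}{p(1-p)}$, we have
\[
D:=-Z\dot m=\frac1{p(1-p)}\sum_x\nu_p(x)\,x_i\,(m-f(x)).
\]
Strict balance, applied to $U=\{x_i=1\}$, gives $D>0$. In particular $f$ is not constant on $K$, so $0<m<1$. From \eqref{persp} and $-II''=1$ we get
\begin{align}\label{sub}
-Y\ddot Y=D^2.
\end{align}

Next write $\Psi=\sum_{x\in K}T_x$, where $T_x$ is the term of $x$. For $j\ne i$ the number $s_j^{\nu_p}(x)$ does not depend on $p$. Hence neither does
\[
R_x=I^2(f(x))+\sum_{j\ne i}Q_{j,x}\big(s_j^{\nu_p}(x)\big).
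\]
If $x^i\notin K$, then $T_x=\nu_p(x)\sqrt{R_x}$ is affine in $p$. If $x^i\in K$, then $T_x=z_x\,\tau_x(s_x)$, where
\[
z_x=\nu_p(x)+\nu_p(x^i),\qquad s_x=\nu_p(x)/z_x,\qquad\tau_x(s)=s\sqrt{R_x+Q_{i,x}(s)}.
\]
These formulas remain valid for $p=0,1$. By Lemma~\ref{ode} and \eqref{persp}, every $T_x$ is continuous and concave on $[0,1]$. On an edge $x<y$ of $K$ in direction $i$ we have $s_y=1-s_x$ and
\[
z_x|\dot s_x|=z_y|\dot s_y|=\frac{1}{p(1-p)}\,\frac{\nu_p(x)\nu_p(y)}{\nu_p(x)+\nu_p(y)}=:w_{xy}.
\]
We apply in turn the Cauchy--Schwarz inequality, Lemma~\ref{ode}, condition \eqref{adm} and Lemma~\ref{cov}:
\begin{align*}
\sqrt{-\Psi\ddot\Psi}\ge\sum_{x\in K}\sqrt{-T_x\ddot T_x}
&\ge\sum_{x<y}w_{xy}\big(c_{i,x}(s_x)+c_{i,y}(1-s_x)\big)\\
&\ge\sum_{x<y}w_{xy}\big(f(x)-f(y)\big)\ge D.
\end{align*}
Since $D>0$, at least one value of a control in this chain is positive. So the second inequality is strict, and
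\begin{align}\label{sup}
-\Psi\ddot\Psi>D^2.
\end{align}
In particular $\Psi>0$ on $(p_0,p_1)$.

Suppose that $\Psi(\frac12)\le Y(\frac12)$. By \eqref{ends}, the minimum of $\Psi-Y$ on $[p_0,p_1]$ is then attained at an interior point, where $\Psi\le Y$ and $\ddot\Psi\ge\ddot Y$. But at this point \eqref{sub} and \eqref{sup} give
\[
\ddot\Psi<-D^2/\Psi\le-D^2/Y=\ddot Y.
\]
This contradiction shows that $\Psi(\nu)>Y(\nu)$.
\end{proof}

Longer chains reduce to cubes without any change of the mean.

\begin{lemma}\label{loc}
On a product of finite chains, every balanced weight $\nu$ is a finite sum of balanced weights of mean $m(\nu)$, on the support of each of which every coordinate takes at most two values.
\end{lemma}

\begin{proof}
We use induction on the size of the support. By Lemma~\ref{cut}(ii) we may assume that $\nu$ is strictly balanced. Suppose that $x_i$ takes at least three values on the support. Then there is a function $\psi$ of $x_i$, not identically zero on these values and zero on all others, with
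\[
\sum_x\nu(x)\psi(x_i)=\sum_x\nu(x)\psi(x_i)f(x)=0.
\]
It takes both signs. The weights $\nu_t=(1+t\psi)\nu$, for $-1/\max\psi\le t\le-1/\min\psi$, all have mean $m(\nu)$. They satisfy the hypotheses of Lemma~\ref{cut}(iii) with $t_*=0$. Now $\nu$ is a convex combination of $\nu_{t_0}$ and $\nu_{t_1}$, and the induction hypothesis applies to their pieces.
\end{proof}

\subsection{The proof of the inequalities}
On the cube, apply Proposition~\ref{key} to the restrictions of $\mu$ to the level sets of $\bar f$. By Lemma~\ref{cut}(i) and \eqref{super},
\begin{align}\label{general}
\E I(\bar f)\le\Psi(\mu)\quad\text{for all controls satisfying \eqref{adm}.}
\end{align}
The controls $c_{i,x}(t)=t\,\Delta_if(x)$ satisfy \eqref{adm} and have cost $\frac13(1-s^2)(\Delta_if(x))^2$. This proves \eqref{heat}.

On a general product of chains, Lemmas~\ref{cut}(i) and~\ref{loc} give a decomposition
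\begin{align}\label{dec}
\mu=\sum_\alpha\nu_\alpha,\qquad\E I(\bar f)=\sum_\alpha Y(\nu_\alpha).
\end{align}
Here each $\nu_\alpha$ is balanced, $\bar f=m(\nu_\alpha)$ on its support, and this support lies in a product of chains with one or two elements. Dropping the one-element factors, we identify that product with a discrete cube. Thus Proposition~\ref{key} applies to $\nu_\alpha$, with its support in the role of $S$.

To prove \eqref{robbob}, take the constant controls $c_{i,x}=g_i(x)$, whose cost is $2g_i^2(x)\log(1/s)$. We obtain
\[
\E I(\bar f)\le\sum_{x\in S}\mu(x)\sum_{\alpha:\,\nu_\alpha(x)>0}\frac{\nu_\alpha(x)}{\mu(x)}\sqrt{I^2(f(x))+2\textstyle\sum_ig_i^2(x)\log\big(1/s_i^{\nu_\alpha}(x)\big)}.
\]
The square root is a concave increasing function of the variables $1/s_i^{\nu_\alpha}(x)\ge1$. Moreover,
\[
\sum_{\alpha:\,\nu_\alpha(x)>0}\frac{\nu_\alpha(x)}{\mu(x)}\,\frac1{s_i^{\nu_\alpha}(x)}\le\sum_\alpha\frac{\nu_\alpha(L_i(x))}{\mu(x)}=\frac1{s_i(x)}.
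\]
Jensen's inequality now gives Theorem~\ref{robust}.

To prove \eqref{dirbob}, we adapt the controls to each $\nu_\alpha$. For $|\eta|\le1$, the control $b_\eta(t)=t+\eta\,t(1-t)$ satisfies $b_\eta(t)+b_{-\eta}(1-t)=1$. By \eqref{cost},
\[
Q_{b_\eta}(s)=\frac{1-s^2}3+\frac\eta3\,(1-2s^2+s^3)+\eta^2\Big(\frac{1-s^4}{10}-\frac{s^2(1-s)}3\Big).
\]
The last bracket is at most $\frac1{10}$. For $s=\frac12+u$ and $\eta=\frac85u$, with $|u|<\frac12$, this gives
\begin{align}\label{quarter}
Q_{b_\eta}(s)\le\frac14-u^2\Big(1-\frac{32}{125}+\frac4{15}u-\frac8{15}u^2\Big)\le\frac14.
\end{align}
Let $x<y$ be an $i$-violation inside the support of $\nu_\alpha$, and put $\eta=\frac85\big(s_i^{\nu_\alpha}(x)-\frac12\big)$. Then $-\eta=\frac85\big(s_i^{\nu_\alpha}(y)-\frac12\big)$. We choose
\[
c_{i,x}=(f(x)-f(y))\,b_\eta,\qquad c_{i,y}=(f(x)-f(y))\,b_{-\eta},
\]
and we set all other controls equal to zero. Condition \eqref{adm} holds, so Proposition~\ref{key} and \eqref{quarter} yield
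\begin{align}\label{piece}
Y(\nu_\alpha)\le\sum_x\nu_\alpha(x)\sqrt{I^2(f(x))+\tfrac14\textstyle\sum_i(\Delta_if(x))^2}.
\end{align}
Summing over $\alpha$ proves \eqref{dirbob}.

Finally, let $f$ be as in Corollary~\ref{boolean}. Then $I(f)=0$, $\sum_i(\Delta_if)^2=H$ and $s_i=1/k$. Put $g_i(x)=1$ if an $i$-violation is assigned to $x$, and $g_i(x)=0$ otherwise, so that $\sum_ig_i^2=h$. The two bounds by $\E I(\bar f)$ are now \eqref{dirbob} and \eqref{robbob}. By Lemma~\ref{cut}(i), the increasing function $\one_{\{\bar f>1/2\}}$ differs from $f$ with probability $\E\min(\bar f,1-\bar f)$. By concavity, $I(m)\ge\sqrt{2/\pi}\,\min(m,1-m)$. Hence $\E I(\bar f)\ge\sqrt{2/\pi}\,\varepsilon(f)$.

\subsection{Optimizers and sharpness}
If $f$ is increasing, both sides of \eqref{dirbob} equal $\E I(f)$. Otherwise $f(x)\ne\bar f(x)$ for some $x\in S$. Choose $\alpha$ in \eqref{dec} with $\nu_\alpha(x)>0$. Then $f(x)\ne m(\nu_\alpha)$, so $f$ is not constant on the support of $\nu_\alpha$. By Proposition~\ref{key}, inequality \eqref{piece} is strict for this $\alpha$, and therefore \eqref{dirbob} is strict.

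For the constant $\frac14$ we use the expansion
\begin{align}\label{taylor}
I^2(\tfrac12+\delta)=I^2(\tfrac12)-\delta^2+O(\delta^4).
\end{align}
Take the uniform measure on $\{0,1\}$, with $f(0)=\frac12+\delta$ and $f(1)=\frac12-\delta$ for small $\delta>0$. Then $\bar f=\frac12$ and $\Delta_1f=2\delta$. By \eqref{taylor}, no constant smaller than $\frac14$ works as $\delta\to0$. This completes the proof of Theorem~\ref{main}.

Next let $f$ be the indicator of the least point of $\{1,\dots,k\}^n$, and assign all violations to that point. The uniform measure is balanced, so $\bar f=k^{-n}$. We have $\E\sqrt h=k^{-n}\sqrt n$, while $I(k^{-n})\sim k^{-n}\sqrt{2n\log k}$ as $n\to\infty$. This completes the proof of Corollary~\ref{boolean}. It also shows that the factor $2$ in \eqref{robbob} is optimal.

It remains to prove the converse in Theorem~\ref{char}. Suppose that $\mu$ has full support and violates \eqref{nlc}. The logarithm of the ratio of the two sides of \eqref{nlc} is a telescoping sum of the same quantities for two-dimensional faces. So \eqref{nlc} fails on some such face $K$. Let $\E_K$ be the expectation conditioned on $K$, and let $X_1,X_2$ be the two free coordinates, normalized to have mean $0$ and variance $1$ under $\E_K$. Then $\rho=\E_KX_1X_2>0$. The conditional law of either variable is stochastically increasing in the other one. Therefore $\E_K(vX_j)\ge0$ for all increasing $v$ and $j=1,2$.

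Let $U$ be the smallest up-set containing $K$; then $U\setminus K$ is also an up-set. For small $\delta>0$, put
\[
u=\tfrac12(\one_U+\one_{U\setminus K}),\qquad f=u-\delta(X_1+X_2)\one_K.
\]
We have $\E(f-u)(v-u)\le0$ for all increasing $v$, so $\bar f=u$. All violations of $f$ lie in $K$, and $I(f)=I(u)=0$ outside $K$. Note that $\frac13s(1-s^2)+\frac13(1-s)(1-(1-s)^2)=s(1-s)$. Hence, by \eqref{taylor}, the terms of order $\delta^2$ in \eqref{heat} would give
\[
2+2\rho=\E_K(X_1+X_2)^2\le\E_K\operatorname{Var}(X_1\mid X_2)+\E_K\operatorname{Var}(X_2\mid X_1)=2-2\rho^2.
\]
This is false, and Theorem~\ref{char} is proved.

\section{Concluding remarks}\label{remarks}

We first explain the origin of the argument; this explanation is not used in any proof. The Bellman function $B(t,x,y)$ of~\cite{BI} depends on a position $t\in\R$, on the value $x=f(t)$, and on the Gaussian mass $y$ of $f$ on $(-\infty,t]$. The formulas of~\cite{BI} show that $B_x\le0$ exactly when $y\ge x\,\Phi(t)$. So as long as $f$ stays below its running average, that proof charges only the negative part of $f'$. This suggests that a lower bound on the accumulated mass can replace the positive part of the gradient. In a partially ordered set the half-lines become complements of up-sets, and the lower bound becomes \eqref{bal}.

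As the time variable we took the bias of one coordinate. The controls decide, at each bias, how a violation is shared between its ends. If $\beta$ is a Brownian motion started at $s$ and $\theta$ is its exit time from $(0,1)$, then
\[
Q_c(s)=\E\Big[\int_0^\theta\frac{c^2(\beta_t)}{\beta_t^2}\,dt\ \Big|\ \beta_\theta=1\Big].
\]
For $c(t)=t$ this is the conditional mean exit time, which is the link with~\cite{BM}.

Let us check that Theorem~\ref{main} implies \eqref{bob} for an arbitrary $f:\{0,1\}^n\to[0,1]$. Let $F$ be the $2$-periodic extension of $f$ to $\{0,\dots,2k-1\}^n$, with the uniform measure. Then $\Delta_iF$ is at most the periodic extension of $|f(x)-f(x^i)|$. The grid consists of $k^n$ period cubes, and $F-\E f$ has mean zero on each of them. These cubes form at most $nk^{n-1}$ diagonal chains, and along each chain the oscillations of $\bar F$ add up to at most $1$. With Lemma~\ref{cut}(i) we get $\operatorname{Var}\bar F=\E(F-\E f)\bar F\le n/k$. Letting $k\to\infty$ in \eqref{dirbob} gives \eqref{bob}.

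As in~\cite{Bob}, the central limit theorem leads to an inequality on $\R^n$. Let $\gamma^n$ be the standard Gaussian measure, and let $\nabla^-f$ have the coordinates $\max(-\partial_if,0)$. The measure in the next statement need not be log-concave.

\begin{corollary}
Let $d\mu=e^{-W}d\gamma^n$ be a probability measure, where $W\in C^2(\R^n)$ is bounded below and $\partial_i\partial_jW\ge0$ for all $i,j$. Let $f:\R^n\to[0,1]$ be of class $C^2$ with bounded first and second derivatives, and let $\bar f$ be the coordinatewise increasing function closest to $f$ in $L^2(\mu)$. Then
\[
\int I(\bar f)\,d\mu\le\int\sqrt{I^2(f)+|\nabla^-f|^2}\,d\mu.
\]
\end{corollary}

\begin{proof}
On $\{0,1\}^{nN}$ put $X_i=N^{-1/2}\sum_{j\le N}(2x_{ij}-1)$, and let $\mu_N$ be proportional to $e^{-W(X)}$. The sign condition on $W$ gives \eqref{nlc} for $\mu_N$. The law of $X$ under $\mu_N$ converges weakly to $\mu$. For $F=f(X)$ we have $\frac14\sum_{i,j}(\Delta_{ij}F)^2=|\nabla^-f(X)|^2+O(N^{-1/2})$ uniformly.

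By uniqueness and symmetry, $\bar F=u_N(X)$ for some increasing $u_N:\R^n\to[0,1]$. Pass to a subsequence along which $u_N$ converges at all rational points. There is then an increasing $u$ such that $u_N(z_N)\to u(z)$ whenever $z_N\to z$ and $u$ is continuous at $z$. Increasing functions are continuous almost everywhere, so $(X,u_N(X))$ converges in law to $(z,u(z))$ with $z\sim\mu$. For each increasing $v:\R^n\to[0,1]$ we can pass to the limit in $\E(F-\bar F)^2\le\E(F-v(X))^2$. This shows that $u=\bar f$ almost everywhere. It remains to pass to the limit in \eqref{dirbob}.
\end{proof}

Finally, other controls give other inequalities. Let $\mu$ satisfy \eqref{nlc} on the cube, and let $f>0$. For a violation $e=\{x,y\}$ of size $\Delta$ in direction $i$, put $M(t)=tf(x)+(1-t)f(y)$ and $c_{i,x}(t)=\Delta\,tf(x)/M(t)$. Define $c_{i,y}$ symmetrically, and let all other controls vanish. Then \eqref{adm} holds. The function
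\[
\frac{sQ_{i,x}(s)}{2f(x)}+\frac{(1-s)Q_{i,y}(1-s)}{2f(y)}
\]
vanishes at $s=0,1$ and has second derivative $-\Delta^2/M(s)$. So it is the entropy of $f$ under the law $(s,1-s)$ on $e$. Now apply \eqref{general} to $\delta f$ with the controls $\delta c_{i,x}$, and let $\delta\to0$, as in Beckner's derivation of the logarithmic Sobolev inequality from Bobkov's. For fixed $t>0$ and $Q\ge0$, the Gaussian tail expansion gives
\[
\sqrt{I^2(\delta t)+\delta^2Q}=t\,I(\delta)+\frac{\delta^2}{I(\delta)}\Big(\frac Q{2t}-t\log t+o(1)\Big).
\]
Since $\E\bar f=\E f$ and $\E\bar f\log\bar f=\E f\log\bar f$, we arrive at
\[
\E f\log(f/\bar f)\le\sum_{\text{violations }e}\mu(e)\,\operatorname{Ent}_{\mu(\cdot\mid e)}(f).
\]
Thus a directed form of the tensorization of entropy holds, with constant one, for every measure on the cube which satisfies the negative lattice condition.

\end{document}
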